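# Limits of Label Design for Zigzag Cycles in Random (2,k)-Regular Non-Binary LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** To lower the error floor of a low-density parity-check (LDPC) code over $\mathbb F_{2^m}$, one chooses the edge labels so that every small zigzag cycle has a cycle parameter which differs from 1 (cycle cancellation) or which is primitive. In this paper, we ask up to which weight this is possible. We consider random $(2,k)$-regular Tanner graphs with $N\to\infty$ variable nodes and fixed $k\ge3$, and put $\mu=k-1$. The zigzag cycles of weight below any bound up to $\log_\mu N-3\log_\mu\ln N$ may be expurgated. For $2\le m=o(\log N)$, the answer for both designs is $(1+o(1))\log_\mu N$ with high probability, and so is the best minimum symbol distance. For even $m$, the primitive design stops at $\log_\mu N+O(1)$ in probability, however large the field is. In contrast, cycle cancellation reaches at least $\log_\mu(2^mN)-O(1)$ when $8\le 2^m\le N^{c_0}$, where $c_0$ is a small constant.

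## I. Introduction

LDPC codes go back to Gallager [1], and their non-binary versions became popular through the work of Davey and MacKay [2]. Over large fields, the $(2,k)$-regular codes are of particular interest. Their error floors are governed by *zigzag cycles*, the cycles of the Tanner graph in which every variable node has degree two.

The labels on a zigzag cycle determine a field element $\beta$, its *cycle parameter*. The cycle supports a nonzero codeword exactly when $\beta=1$, and the *cycle cancellation* of Poulliat et al. [3] avoids this value. Nozaki, Kasai and Sakaniwa [4] showed that belief propagation decodes a zigzag cycle best when $\beta$ is primitive. They proposed to impose this on all zigzag cycles of weight below a parameter $s_{\rm c}$, which is a constant in their analysis. We call this the *primitive design*.

Each label lies on many cycles, so $s_{\rm c}$ cannot be increased indefinitely. How large can it be? Does a larger field help, and does primitivity cost anything compared with cancellation?

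To our knowledge, these questions have not been studied. In [3] and [5], labels are found by search. Labelings without zero-sum cycles have been studied for complete bipartite graphs [6] and regular digraphs [7], with no restriction on the cycle length. For random graphs, the standard arguments leave a gap of a factor of four. The cycles of weight up to about $\frac12\log_\mu N$ are disjoint and can be labeled independently. On the other side, the Moore bound for graph lifts (see [8]) gives no obstruction below about $2\log_\mu N$.

In this paper, we close the gap for random $(2,k)$-regular graphs with fixed $k\ge 3$, expurgated as in the abstract. Let $s^*$ be the largest weight up to which a design is possible. Put $b=2^m-1$ for cancellation, and let $b$ be the *least prime factor* of $2^m-1$ for the primitive design. We prove the following.

- For even $m$, the primitive design has $s^*=\log_\mu N+O(1)$ in probability, uniformly in $m$.
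- For $3<b\le N^{c_0}$, where $c_0=10^{-6}$, both designs satisfy with high probability
$$\log_\mu (Nb)-O(1)\le s^*\le\log_\mu N+\Bigl(1+\frac{K}{\ln\mu}\Bigr)\log_\mu b+2\log_\mu\ln N+O(1),\tag{1}$$
where $K$ is an absolute constant.

A greedy algorithm attains the lower bounds. Note that $\log_\mu N$ is also, to first order, the girth given by combinatorial and random greedy constructions of regular graphs [9], [10].

The proofs use four known tools: switchings [11], the entropy estimate for non-backtracking walks [12], the Chebyshev formula for such walks [13], and the Kleitman–Winston method for counting independent sets [14].

Section II fixes the notation. Section III gives deterministic conditions for the existence of labels. Section IV analyzes random graphs and derives a consequence for the minimum distance.

## II. Preliminaries

### A. Check Graph and Cycle Parameter

A $(2,k)$-regular Tanner graph with $N$ variable nodes is described by its *check graph* $G$. The vertices of $G$ are the $M=2N/k$ check nodes, and each variable node is an edge joining its two check nodes. Loops and parallel edges are allowed. The zigzag cycles of weight $s$ are the cycles of length $s$ in $G$. Paths and cycles have no repeated vertices.

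Let $q=2^m$ with $m\ge2$, and let $\alpha$ be a primitive element of $\mathbb F_q$. If the variable node $v$ has labels $h_{c,v}$ and $h_{c',v}$, its *gain* in the direction from $c$ to $c'$ is
$$\varphi=\log_\alpha(h_{c,v}/h_{c',v})\in\mathbb Z_{q-1}.$$
Reversing the direction changes the sign, and every assignment of gains arises from some labels. The gain of a directed path or cycle is the sum of the gains of its edges. The cycle parameter of a cycle $C$ is $\beta=\alpha^{\varphi(C)}$.

### B. Reach of a Design

Following [4], let $\mathcal H_m$ be the set of non-primitive elements of $\mathbb F_q\setminus\{0\}$.

**Definition 1.** For $\mathcal H=\{1\}$ or $\mathcal H=\mathcal H_m$, the *reach* $s^*(G,m,\mathcal H)$ is the supremum of the integers $s$ for which some labeling has no cycle of length at most $s$ with $\beta\in\mathcal H$. We put $b=q-1$ for $\mathcal H=\{1\}$, and we let $b$ be the least prime factor of $q-1$ for $\mathcal H=\mathcal H_m$.

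Thus the largest feasible $s_{\rm c}$ is $s^*+1$. For the primitive design, $b=3$ exactly when $m$ is even.

### C. Rank and Segments

We write $|U|$ for the number of edges of a subgraph $U$. Its *rank* $\operatorname{rk}U$ is the dimension of its cycle space over $\mathbb F_2$.

Suppose that $U$ is connected, has minimum degree at least two, and is not a cycle. Its vertices of degree at least three cut it into at most $3(\operatorname{rk}U-1)$ *segments*. These are paths, except that the two ends of a segment may coincide.

## III. Conditions for Existence of Labels

Fix an integer $s$, and call a cycle *short* if its length is at most $s$. A *$b$-core* is a nonempty family of short cycles such that every edge of its union lies on at least $b$ members.

Let $\Theta_\ell$ be the graph formed by two disjoint edges $u_1u_2$, $v_1v_2$ and four internally disjoint paths of length $\ell$, two from $u_1$ to $v_1$ and two from $u_2$ to $v_2$.

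**Theorem 1.**

(a) If $G$ has no $b$-core, then $s^*\ge s$.

(b) If $s^*\ge s$, then $G$ has gains in $\mathbb Z_b$ under which every short cycle has nonzero gain.

(c) If $b=3$ and $G$ contains $\Theta_\ell$, then $s^*\le2\ell+1$.

*Proof.* (a) We show by induction on its size that every family of short cycles can be given parameters outside $\mathcal H$. A nonempty family has an edge $e$ which lies on at least one and at most $b-1$ members. Choose labels which work for the members avoiding $e$.

Adding $z$ to the gain of $e$ leaves those members unchanged. It adds $z$ to the gain of each other member, directed along $e$. For $\mathcal H=\{1\}$, at most $b-1$ values of $z$ are forbidden. For $\mathcal H_m$, the gains must be nonzero modulo each prime $p\mid q-1$. At most $b-1<p$ residues are forbidden for each $p$, so the Chinese remainder theorem gives a suitable $z$.

(b) Reduce the gains modulo $b$.

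(c) Extend the two paths from $u_2$ to $v_2$ by the edges $u_1u_2$ and $v_2v_1$. We now have four paths from $u_1$ to $v_1$, so two have the same gain in $\mathbb Z_3$. Their symmetric difference is a cycle of gain zero and length at most $2\ell+2$. Apply (b). ∎

The proof of (a) is a greedy algorithm. For $s=O(\log N)$, its running time is polynomial in $N$ and $q$.

To exclude cores, we measure the density of a subgraph by
$$\Delta(U):=s\operatorname{rk}U-|U|.$$
Adding a short cycle which contains a new edge raises the rank by at least one and adds at most $s$ edges. Hence, if $U$ is a union of short cycles,
$$\Delta(U)\ge0\quad\text{and}\quad\Delta(U')\le\Delta(U)\ \text{ for all }U'\subseteq U.\tag{2}$$
Put $D=\lceil\sqrt s\,\rceil$, and call a segment *long* if it has more than $2D$ edges.

**Theorem 2.** Let $s$ be sufficiently large. Let $U$ be a connected union of short cycles with $\operatorname{rk}U\ge2$ and $\Delta(U)\le1.1s$. Suppose that every long segment lies on at least three short cycles of $U$. Then $U$ has rank three and contains exactly six short cycles, and some long segment lies on exactly three of them.

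*Proof.* First, we determine $\rho=\operatorname{rk}U$. We have $|U|\ge(\rho-1.1)s$, and at most $6\rho D$ edges lie outside long segments. So a long segment exists.

Choose three distinct short cycles of $U$ with the largest number $\tau>0$ of common edges. Since they share an edge, they are linearly independent, and $\rho\ge3$. Their union has at most $3s-2\tau$ edges, so (2) gives $\tau\le0.55s$.

Extend these three cycles to a maximal linearly independent set $\mathcal B$ of short cycles of $U$. Then $|\mathcal B|\le\rho$ and $\mathcal B$ covers $U$. Call an edge *private* if it lies on only one member of $\mathcal B$.

Suppose that $C\in\mathcal B$ has a private edge in a long segment. Every short cycle through this edge has $C$ in its expansion over $\mathcal B$, and so contains all private edges of $C$. There are three such cycles, so $C$ has at most $\tau$ private edges. The total number of private edges is therefore at most $\rho\tau+6\rho D$. Moreover, at least $\tau$ edges lie on three members of $\mathcal B$. Hence
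$$\rho s\ge\sum_{C\in\mathcal B}|C|\ge2|U|-(\rho\tau+6\rho D)+\tau.$$
This gives $\rho(0.45s-6D)\le1.65s$. Thus $\rho=3$ and $|U|\ge1.9s$.

Next, we count the short cycles. The cycle space has seven nonzero vectors, and each edge lies in four of them. Suppose that two of these vectors, $x$ and $y$, are not short cycles. Then no long segment lies in both. The edges which lie in neither all belong to the same four vectors, so at most $\tau$ of them are in long segments.

It follows that $x+y$ contains at least $|U|-\tau-18D>s$ edges of long segments. So $x+y$ is not a short cycle either. A long segment in $x+y$ also lies in $x$ or in $y$, and therefore lies on at most two short cycles. This is a contradiction.

Thus six of the vectors are short cycles. The sizes of all seven sum to $4|U|\ge7.6s$, so the seventh has at least $1.6s$ edges. It is not a short cycle and it contains a long segment, which lies on exactly three short cycles. ∎

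## IV. Analysis of the Reach

### A. Code Ensemble

Give each of the $M$ vertices $k$ sockets, so that a check graph is a perfect matching of the $2N$ sockets. Put $\mu=k-1$, $L=\ln N$ and $c_0=10^{-6}$. Implied constants may depend on the fixed integer $k\ge3$, and $N$ is sufficiently large.

**Definition 2.** Let $1\le s_{\rm g}\le\log_\mu N-3\log_\mu L$. The random graph $G$ is uniform among the matchings with no cycle of length less than $s_{\rm g}$.

This is the graph underlying the ensemble $\mathrm{ELDPC}(N,m,x,x^{k-1},s_{\rm g})$ of [4]. The case $s_{\rm g}=1$ is the unexpurgated ensemble.

**Lemma 1.** Let $F$ be a set of $f$ disjoint socket pairs.

(a) If $f=O(L^2)$, then $\Pr(F\subseteq G)\le(1+o(1))(2N)^{-f}$.

(b) If $f=O(L)$ and $F$ has no cycle shorter than $s_{\rm g}$, then $\Pr(F\subseteq G)=(1+o(1))(2N)^{-f}$.

(c) The matchings in Definition 2 form a fraction $e^{-o(N)}$ of all matchings.

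*Proof.* Call a cycle *forbidden* if it is shorter than $s_{\rm g}$. A *switch* of edges $e,e'$ replaces them by two edges, each joining a socket of $e$ to a socket of $e'$.

Suppose that $e'$ lies on no forbidden cycle and has distance at least $s_{\rm g}$ from $e$. Then the switch creates no forbidden cycle. Indeed, a new cycle contains an old path from $e$ to $e'$, or an old path between the ends of $e'$ which avoids $e'$. Only $O(\mu^{s_{\rm g}})=O(N/L^3)$ edges are too close to a given $e$.

(a) Fix $e\in F$. Each graph of the ensemble containing $F$ admits $2N(1-O(L^{-3}))$ such switches with $e'\notin F$. The result lies in the ensemble, contains $F-e$, and determines both the original graph and the switch. Hence
$$\Pr(F\subseteq G)\le\frac{1+O(L^{-3})}{2N}\Pr(F-e\subseteq G).$$
Iterating proves (a).

(b) This is immediate for $s_{\rm g}=1$, so let $s_{\rm g}\ge2$. By symmetry among the vertices, with probability $1-O(L^2\mu^{s_{\rm g}}/N)=1-o(1)$ the vertices of $F$ are at pairwise distance at least $s_{\rm g}+3$ in $G$. In that case, insert each pair of $F$ and match the two former partners of its sockets to each other. Each result arises from at most $(2N)^f$ graphs. By (a), it suffices to show that the result has no forbidden cycle.

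Every new edge joins the closed neighborhoods, taken in $G$, of two different vertices of $F$. In a forbidden cycle, each old path between consecutive new edges has both ends in one such neighborhood. So the cycle has at least two new edges, $s_{\rm g}\ge3$, and its old paths have length at most $s_{\rm g}-3$. A nontrivial old path, together with at most two deleted edges, would give a forbidden cycle in $G$. Hence the cycle uses only new edges. A new edge outside $F$ meets no other new edge, so the cycle lies in $F$, a contradiction.

(c) By (a) for the unexpurgated ensemble and Markov's inequality, at least half of all matchings have at most $z=O(N/L^3)$ forbidden cycles. These cycles cover $o(N)$ edges, so at most $z$ switches remove them. Each result arises from at most $\sum_{i\le z}(2N)^{2i}=e^{o(N)}$ matchings. ∎

A vertex with an ordered pair of its sockets can be chosen in $2N\mu$ ways. Hence, by Lemma 1(a), a connected graph with $n=O(L)$ edges, minimum degree at least two and bounded rank $\rho$ has
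$$O(\mu^nN^{1-\rho})\tag{3}$$
copies in $G$ on average.

### B. Lower Bound

**Theorem 3.** There is $\varepsilon=\varepsilon(k)\in(0,1)$ with the following property. Let $b$ and $s$ be integers with $3\le b\le N^{c_0}$ and $N^{0.99}\le\mu^s\le\varepsilon bN$. Then the graph of Definition 2 satisfies
$$\Pr(G\text{ has a }b\text{-core})=\begin{cases}O(\mu^{2s}/N^2+N^{-0.04}),&b=3,\\ O(N^{-0.04}),&b\ge4.\end{cases}$$

*Proof.* We grow a subgraph inside a core, always through a prescribed edge, and show that the growth must end in a graph described by Theorem 2.

Put $\kappa=2$ if $b=3$, and $\kappa=3$ otherwise, so that $b-\kappa\ge b/4$. For a connected union $U$ of short cycles, select an edge $e(U)$ by a fixed rule depending only on $U$:

- If $U$ is a cycle, take any edge.
- Otherwise, take a middle edge of a long segment which lies on at most $\kappa$ short cycles of $U$. If there is no such segment, call $U$ *closed*.

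A *growth sequence* is a sequence of short cycles $C_0,\dots,C_j$, with unions $U_i=C_0\cup\dots\cup C_i$, such that $e(U_i)\in C_{i+1}\not\subseteq U_i$. It *stops*, and is not extended, as soon as $U_j$ is closed, or $\Delta(U_j)>1.1s$, or $j=\lceil L\rceil$. Its *mass* is $(b-\kappa)^{-j}$.

Inside a $b$-core, every sequence which has not stopped has at least $b-\kappa$ extensions. Hence, if $G$ has a $b$-core, its stopped sequences have total mass at least one.

First, we show that for each $j$,
$$\mathbb E\sum_{(C_0,\dots,C_j)}(b-\kappa)^{-j}\mu^{0.95\Delta(U_j)}=O(\mu^se^{-2j}),\tag{4}$$
where the sum is over the growth sequences in $G$. By Lemma 1(a), we may sum over all possible sequences with a factor $(2N)^{-1}$ for each edge of $U_j$. The first cycle contributes $O\bigl(\sum_{n\le s}\mu^{n+0.95(s-n)}\bigr)=O(\mu^s)$.

Consider an extension of $U=U_i$. This graph has $O(L^2)$ vertices. By (2), its subgraphs of rank at least two have at least $0.9s$ edges. So two vertices of $U$ are joined by at most two paths of length at most $\lceil s/4\rceil$. Splitting paths into four pieces, we see that $U$ has $O(L^{10})$ paths of length at most $s$.

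The new cycle alternates between $a\ge1$ paths in $U$, possibly single vertices, and $a$ new paths whose interior vertices are outside $U$. Let the total lengths of these two parts be $p$ and $n\le s-p$. Then $\Delta$ increases by $as-n$. Given the old paths, there are at most $k^{2a}s^{a-1}(2N\mu)^{n-a}$ choices for the new ones. Summing over $n$, the contribution of these old paths is at most
$$\sum_{n\le s-p}k^{2a}s^{a-1}\frac{\mu^{\,n+0.95(as-n)}}{(2N)^a}
=O\Bigl(\frac{\mu^s}{N}\Bigr)\,\mu^{-0.05p}\Bigl(\frac{k^2s\,\mu^{0.95s}}{N}\Bigr)^{a-1}.$$
We sum this over the old paths in three cases.

- If $a=1$ and $p\le D$, the old path contains $e(U)$ and stays in its segment (or $U$ is a cycle). There are at most $2p$ choices, and the total is $O(\mu^s/N)$.
- If $a=1$ and $p>D$, the total is $O(L^{10}\mu^{-0.05D}\mu^s/N)=o(\mu^s/N)$.
- If $a\ge2$, there are $O(L^{10})^a$ choices. Since $\mu^{0.95s}/N\le N^{-0.04}$, the total is $o(\mu^s/N)$.

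After division by $b-\kappa$, each extension contributes a factor $O(\varepsilon)$. This is at most $e^{-2}$ for small $\varepsilon$, which proves (4).

By (4), the sequences with $\Delta(U_j)>1.1s$ have expected total mass $O(\mu^{-0.045s})=O(N^{-0.04})$. Since $\Delta\ge0$, those with $j=\lceil L\rceil$ have expected total mass $O(\mu^s/N^2)$. Hence, outside an event of probability $O(N^{-0.04})$, a $b$-core yields a closed $U$ with $\Delta(U)\le1.1s$. For $\kappa=3$, Theorem 2 shows that no such $U$ exists. This proves the case $b\ge4$.

Finally, let $b=3$. By Theorem 2, $U$ has rank three and exactly six short cycles. We bound the expected number of such subgraphs. Let the six lengths be $s-\sigma_1,\dots,s-\sigma_6$. Let $w$ be the seventh nonzero vector of the cycle space, and put $\sigma_0=|U|-|w|$. All $\sigma_i$ are nonnegative. Since the seven sizes sum to $4|U|$,
$$|U|=2s-\tfrac13(\sigma_0+\dots+\sigma_6).$$

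Call two edges *equivalent* if they lie in the same vectors. The $\sigma_i$ determine the sizes of all seven vectors. By Fourier inversion on $\mathbb F_2^3$, they also determine the sizes of all equivalence classes.

Two equivalent edges form an edge cut. If they lie in different segments, both sides of the cut contain a cycle. The sum of these two disjoint cycles is not a cycle, so it equals $w$, and the two edges are outside $w$. Thus each segment in $w$ is a whole class, and its length is determined. Each of the other segments has length at most $\sigma_0$.

There are at most six segments, and boundedly many ways to connect them. By (3), the expected number of these subgraphs is
$$O\Bigl(\sum_{\sigma_0,\dots,\sigma_6\ge0}(\sigma_0+1)^6\mu^{2s-(\sigma_0+\dots+\sigma_6)/3}N^{-2}\Bigr)=O(\mu^{2s}/N^2).\qquad∎$$

### C. Primitive Design for Even $m$

**Theorem 4.** There is $C=C(k)$ such that, for every fixed $z>0$, the graph of Definition 2 satisfies
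$$\Pr\bigl(\,|s^*(G,m,\mathcal H_m)-\log_\mu N|>z\ \text{ for some even }m\ge2\,\bigr)\le C\mu^{-2z}+o(1).$$

*Proof.* By enlarging $C$, we may assume that $z$ is large. For every even $m$ we have $b=3$. The lower tail follows from Theorems 1(a) and 3 with $s=\lceil\log_\mu N-z\rceil$.

For the upper tail, put $\ell=\lfloor(\log_\mu N+z-1)/2\rfloor$, so that $\mu^{2\ell}\ge N$. Let $X$ count the copies of $\Theta_\ell$ in $G$. By Theorem 1(c), it suffices to bound $\Pr(X=0)$. The graph $\Theta_\ell$ has $4\ell$ vertices, $4\ell+2$ edges and girth $2\ell$. By Lemma 1(b), $\mathbb EX$ is of order $\mu^{4\ell}/N^2$, that is, of order $\mu^{2z}$.

In $\mathbb EX^2$, identical copies contribute $\mathbb EX$. Vertex-disjoint copies contribute at most $(1+o(1))(\mathbb EX)^2$, by Lemma 1(a) and (b).

Any other pair of copies shares a proper subgraph $J$, say with $v$ vertices, $c\ge1$ components and rank $\rho\le2$. The positions of $J$ in the two copies, and the remaining sockets which the second copy uses at $J$, can be chosen in $L^{O(c)}$ ways. Compared with a disjoint pair, there are $v$ fewer vertices to choose and $v+\rho-c$ fewer edges to require. So these pairs contribute at most
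$$(\mathbb EX)^2L^{O(c)}\mu^{-v}N^{\rho-c}.$$
We have $v\ge2\ell$ if $\rho=1$, and $v\ge3\ell$ if $\rho=2$. In every case, $\mu^{-v}N^\rho\le N^{1/2}$. The sum over $v$, $\rho$ and $c$ is therefore $o((\mathbb EX)^2)$. Chebyshev's inequality gives $\Pr(X=0)\le1/\mathbb EX+o(1)$. ∎

### D. Upper Bound for General Fields

For $b>3$, the graph $\Theta_\ell$ is no longer an obstruction. Instead, we count all graphs which admit good labels. For $3\le b\le N^{c_0}$, define
$$y=1+\ln(4b),\qquad t=\lceil25yN/L\rceil,\qquad\eta=\exp(-1500y/\ln\mu).$$
Let $r$ be the least even integer with $\mu^{2r}\ge64NbL^2\eta^{-4}$. Since $y\le2c_0L$, these choices give
$$t\le10^{-4}N,\qquad b\eta^{-4}\le N^{0.02},\qquad N^{1/2}\le\mu^r\le N^{0.52},\qquad e^{-100rt/N}\ge\eta.\tag{5}$$

We first set aside $t$ edges whose ends start many paths in the rest of the graph.

**Lemma 2.** All but a fraction $2^NN^{-0.045t}$ of the matchings have a spanning subgraph $G_1$ and a set $T$ of $t$ edges of $G_1$ with the following properties.

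(i) $G_1$ has no cycle of length at most $r+1$, and it has at most $N^{0.1}\mu^j$ cycles of length $j$ for each $j\le2r$.

(ii) Each end of an edge of $T$ starts at least $\eta\mu^r$ paths of length $r$ in $G_2:=G_1-T$.

*Proof.* Expose a uniform matching by repeatedly revealing the partner of the first unmatched socket. In each of the first $N-\lfloor t/2\rfloor$ steps, there are at least $t$ candidates. So the new edge closes at most $2\mu^j/t$ cycles of length $j$ in conditional expectation.

Call this edge *bad* if it closes more than $N^{-0.9}\mu^j$ cycles of length $j$ for some $j\le2r$. The conditional probability of this is at most $4rN^{0.9}/t\le N^{-0.09}$. So more than $t/2$ edges are bad with probability at most $2^NN^{-0.045t}$. Otherwise, delete the bad edges and the last $\lfloor t/2\rfloor$ edges to obtain $G_1$. Each remaining cycle was closed by an edge which is not bad. Since $N^{-0.9}\mu^{r+1}<1$, property (i) follows.

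For (ii), delete any further $2t-1$ edges, and then repeatedly delete vertices of degree at most one. Let the remaining graph have $N'$ edges and degrees $d_v\ge2$. The vertex deletions do not decrease the number of edges minus the number of vertices. Hence $N'(1-2/k)\ge N(1-2/k)-3t$. This gives $N'\ge N-9t$ and $\sum_v(k-d_v)\le18t$.

For a directed edge $e$ of this graph, let $n(e)\le\mu^r$ count its non-backtracking continuations by $r$ edges. As in [12], $\ln n(e)$ is at least the entropy of $r$ steps of the non-backtracking random walk from $e$. This walk preserves the uniform distribution on directed edges. So the average of $\ln(\mu^r/n(e))$ is at most
$$\frac r{2N'}\sum_vd_v\ln\frac{\mu}{d_v-1}\le\frac r{N'}\sum_v(k-d_v)\le\frac{20rt}N.$$
By Markov's inequality and (5), at least $3N'/5\ge N/2$ edges have $n(e)\ge\eta\mu^r$ in both directions. By (i), these continuations are paths which avoid $e$.

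Now delete $2t$ uniformly random edges from $G_1$, one after another. Given the first $2t-1$, with probability at least $1/2$ both ends of the last one start at least $\eta\mu^r$ paths of length $r$ in what remains. By symmetry, in some outcome $t$ of the deleted edges have this property. Let $T$ consist of them, and put the others back. ∎

Fix a graph $G_2$ on the $M$ vertices which has degrees at most $k$ and satisfies the cycle conditions in (i). Fix gains $\varphi$ in $\mathbb Z_b$ on $G_2$ with no zero-gain cycle of length at most $2r$.

A *triple* $(u,v,g)$ represents a possible edge from $u$ to $v$ with gain $g$. It is *strong* if $u$ and $v$ each start at least $\eta\mu^r$ paths of length $r$. Two triples $(u,v,g)$ and $(u',v',g')$ *conflict* if $G_2$ has vertex-disjoint paths $P$ from $u$ to $u'$ and $Q$ from $v$ to $v'$, both of length $r$, such that
$$\varphi(P)+g'=g+\varphi(Q).\tag{6}$$
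Adding both edges would then create a zero-gain cycle of length $2r+2$.

**Lemma 3.** There are at most $(2N^{1.93})^t/t!$ conflict-free sets of $t$ strong triples.

*Proof.* Put $\xi=\eta^4\mu^{2r}/(N^2b)$. Then $\xi\ge64L^2/N$ and $\xi\ge N^{-2.02}\mu^{2r}$. We claim that every set $S$ of at least $N^{1.9}$ strong triples contains at least $\xi|S|^2/4$ ordered conflicting pairs.

Let $B$ be the symmetric matrix, indexed by all triples, which counts the pairs $(P,Q)$ satisfying (6), disjoint or not. First, we bound its eigenvalues from below. Form the lift of $G_2$ which joins $(u,i)$ to $(u',i+\varphi(uu'))$ for each directed edge $uu'$ and each $i\in\mathbb Z_b$. Let $A$ be the matrix which counts its non-backtracking walks of length $r$.

Attach infinite trees to make the lift $k$-regular. This adds no non-backtracking walk between old vertices. So $A$ is a principal submatrix of a polynomial $p_r$ in the new adjacency operator, where, as in [13],
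$$p_r(2\sqrt\mu\,x)=\mu^{r/2}\bigl(\mathsf U_r(x)-\mathsf U_{r-2}(x)/\mu\bigr).$$
Here $\mathsf U_j$ is the Chebyshev polynomial of the second kind. We have $|\mathsf U_j|\le j+1$ on $[-1,1]$. Since $r$ is even, $\mathsf U_r\ge\mathsf U_{r-2}\ge0$ elsewhere. Hence the eigenvalues of $A$ are at least $-2r\mu^{r/2}$. They are at most the largest row sum, which is at most $\frac32\mu^r$.

The matrix $B$ represents $A\otimes A$ on the functions of $((u,i),(v,j))$ which depend only on $(u,v,j-i)$. Therefore $B+\lambda I$ is positive semidefinite for $\lambda=3r\mu^{3r/2}$.

Every row sum of $B$ is at most $\frac94\mu^{2r}$, and the row sum of a strong triple is at least $\eta^2\mu^{2r}$. There are $M^2b\le\frac49N^2b$ triples. The Cauchy–Schwarz inequality for the form $B+\lambda I$, applied to $\mathbf 1_S$ and the all-one vector, gives
$$\mathbf 1_S^{\mathsf T}B\mathbf 1_S\ge\frac{(|S|\eta^2\mu^{2r})^2}{2N^2b\mu^{2r}}-\lambda|S|=\bigl(\tfrac12-o(1)\bigr)\xi|S|^2.\tag{7}$$
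The last step uses $\lambda\le3rN^{-1/4}\mu^{2r}$ and $\xi|S|\ge N^{-0.12}\mu^{2r}$.

Next, we discard two kinds of terms from (7). The terms in which $P$ and $Q$ meet number $O(bNL^2\mu^{2r})$.

For the second kind, consider two distinct paths of length $r$ with the same ends, and remove their common initial and final parts. The remaining parts share no interior vertex, since otherwise there would be a cycle of length at most $r$. So they form a cycle of some length $2i\le2r$. By (i), the number of paths of length $r$ which are not determined by their ends is at most
$$\sum_{i\le r}N^{0.1}\mu^{2i}\cdot4i\cdot r\mu^{r-i}=O(L^2N^{0.1}\mu^{2r}).$$
There are at most $bN\mu^r$ choices for $Q$ and $g$. So the terms in which $P$ is such a path number $O(L^2N^{1.64}\mu^{2r})$.

Both kinds are negligible, because $\xi|S|^2\ge N^{1.78}\mu^{2r}$. In each remaining term, the two triples determine $P$, and hence $\varphi(Q)$. They also determine $Q$, since two choices would give a zero-gain cycle of length at most $2r$. This proves the claim.

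Finally, we apply the method of [14]. Given a conflict-free set $I$, let $S$ initially contain all strong triples. While $|S|\ge N^{1.9}$, take the first triple, in a fixed order, with the most conflicts in $S$. If it is not in $I$, delete it from $S$. If it is in $I$, record it, and delete it together with all triples which conflict with it.

By the claim, each recording multiplies $|S|$ by at most $1-\xi/4$. Initially $|S|<N^3$, so at most $\lceil12L/\xi\rceil\le t/100$ triples are recorded. There are thus at most $N^{0.03t}$ possible records. The record determines the final $S$. Their union contains $I$ and has at most $2N^{1.9}$ elements, which gives the stated bound. ∎

**Theorem 5.** With high probability, the graph of Definition 2 satisfies (1) with $K=6000$, simultaneously for both designs and all $m$ for which $3<b\le N^{c_0}$.

*Proof.* For the lower bound, apply Theorems 1(a) and 3 with $s=\lfloor\log_\mu(\varepsilon bN)\rfloor$, and sum the failure probabilities over $b$.

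For the upper bound, fix $b$. Call a matching *good* if it has gains in $\mathbb Z_b$ with no zero-gain cycle of length at most $2r+2$. A good matching which satisfies Lemma 2 is determined by the following data.

1. The partial matching obtained by deleting $T$. There are $(2N-1)!!\binom Nt/(2t-1)!!$ choices.
2. Its subgraph $G_2$ and the gains on $G_2$. There are at most $(2b)^N$ choices.
3. The triples of the edges of $T$, directed arbitrarily. They are distinct, strong and conflict-free, so Lemma 3 applies.
4. The sockets of these edges. There are at most $k^{2t}$ choices.

We have $(2t-1)!!\ge t!\ge(t/e)^t$ and $t\ge N/L$. So the fraction of good matchings is at most
$$2^NN^{-0.045t}+(4b)^N\Bigl(\frac{2e^2k^2N^{1.93}}{t^2}\Bigr)^t\le(4b)^NN^{-0.04t}\le e^{-N}.$$
By Lemma 1(c), with high probability $G$ is good for no $b$ in the stated range. Theorem 1(b) then gives
$$s^*<2r+2<\log_\mu(64NbL^2\eta^{-4})+6.$$
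Substituting the value of $\eta$ yields the upper bound in (1). ∎

### E. Consequences for Code Design

**Corollary 1.** For the graph of Definition 2 and $2\le m=o(\log N)$, both designs have reach $(1+o(1))\log_\mu N$ with high probability.

*Proof.* Use Theorem 5 if $b>3$ and Theorem 4 if $b=3$. The latter also covers cancellation for $m=2$, since $\mathcal H_2=\{1\}$. ∎

**Corollary 2.** Let $d^*$ be the largest minimum symbol distance among all labelings over $\mathbb F_{2^m}$ of the graph of Definition 2. The following hold with high probability.

(a) If $2\le m=o(\log N)$, then $d^*=(1+o(1))\log_\mu N$.

(b) If $s_{\rm g}=(1-o(1))\log_\mu N$ and $2^m=N^{a+o(1)}$ with fixed $0<a<c_0$, then $d^*\ge(1+a-o(1))\log_\mu N$.

*Proof.* Let $s^*$ be the reach of cancellation. Every labeling has a cycle with $\beta=1$ of length at most $s^*+1$, so $d^*\le s^*+1$.

Conversely, take a labeling which attains $s^*$. The support of a codeword of minimum weight is connected and has minimum degree at least two. Either it is a cycle with $\beta=1$, and so is longer than $s^*$, or it contains a connected subgraph of rank two and minimum degree at least two.

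By (3), the expected number of such subgraphs with $n=O(L)$ edges is $O(n^2\mu^n/N)$. So with high probability each has at least $\log_\mu N-3\log_\mu L$ edges. Each also has at least $3s_{\rm g}/2$ edges, since it contains two edge-disjoint cycles or is covered exactly twice by three cycles. Now apply Corollary 1 and Theorem 5. ∎

**Discussion 1.** For even $m$, enlarging the field does not extend the primitive design beyond a bounded window. This includes the fields $\mathbb F_{16}$ and $\mathbb F_{64}$ used in [4]. For even $m\ge4$ with $2^m\le N^{c_0}$, cancellation reaches further than the primitive design by at least $m\log_\mu2-O(1)$ in probability. When $2^m-1$ is prime, the two designs coincide.

**Discussion 2.** When $s_{\rm g}=(1-o(1))\log_\mu N$, the binary code on $G$ already has minimum distance at least $(1-o(1))\log_\mu N$. By Corollary 2, labels improve the symbol distance by a constant factor only if the field size is at least a power of $N$, and any sufficiently small fixed power is enough. The upper bounds concern random graphs. They do not extend to all graphs, since some algebraic graphs have girth about $\frac43\log_\mu N$ [15].

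## V. Conclusion

We have determined to first order how far cycle cancellation and the primitive design extend on random expurgated $(2,k)$-regular graphs, for fixed $k\ge3$ and $2\le m=o(\log N)$. For the primitive design with even $m$, we have located the reach within a bounded window. The results are asymptotic, and the constants are not optimized for practical code lengths. For fixed $b>3$, a gap of $2\log_\mu\ln N+O(1)$ remains in (1). The irregular ensembles are also left open.
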